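\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{Online Balanced Design When Arrivals React to Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online experimental design when past assignments influence who arrives next. We consider two equally allocated treatments, bounded covariates and outcomes, and an arrival process driven by a hidden state with $W$ possible values. For oblivious arrivals ($W=1$), polylogarithmic covariate imbalance is known to be attainable. We show that one bit of feedback ($W=2$) forces imbalance of order $n^{1/4}$ on every design. A batched balancing walk attains this rate up to logarithmic factors for every fixed $W$, in any dimension and in linear time. Its unadjusted effect estimate satisfies a ridge regression bound with leading constant arbitrarily close to one. As a consequence, design alone matches the precision of the best bounded linear adjustment when $W=o(\sqrt n/\log^{13/2}n)$, and we give asymptotically valid confidence intervals in this range. When $W\ge\sqrt n$, no design matches that precision in every environment.
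\end{abstract}

\section{Introduction}

A balancing design makes assignments dependent so that covariate differences between the groups cancel. \citet{arbour} showed how to do this in one pass over the units. The error of their Balancing Walk Design is within a logarithmic factor of the loss of a ridge regression that is never actually fitted.

That guarantee assumes \emph{oblivious} arrivals: who arrives does not depend on who was treated. The other extreme is also understood. An adversary who sees all past assignments forces imbalance $\sqrt n$, the order obtained by tossing coins. Online experiments often lie between these extremes. A treated customer may buy the last item in stock, exhaust a budget, or refer a group of friends. Such mechanisms retain little information about past assignments, but they can retain it for a long time. We ask how much of the benefit of balancing survives.

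We model feedback by a hidden state with $W$ values. The state determines the next unit and is updated using that unit's assignment. We assume neither stationarity nor mixing. The design knows only $n$ and a bound on $W$, or on the sensitivity introduced below. For two equally allocated treatments, with bounded covariates and outcomes, we obtain four results.

First, polylogarithmic imbalance does not survive one bit of feedback. Every design has root mean squared imbalance $\Omega(n^{1/4})$ in some two-state environment in $\R^3$. The only feedback in this environment is that certain groups of units show up or stay away, each according to a single earlier assignment.

Second, the exponent $1/4$ is correct for every fixed $W\ge2$. More generally, we measure feedback by a sensitivity $\Gamma$, which says how strongly the law of the state responds to the treatment probabilities. When the number of states is at least $\Gamma\ge2$ and at most polynomial in $n$, the minimax squared imbalance is $\min\{n,\Gamma\sqrt n\}$ up to logarithmic factors. The upper bound does not depend on the dimension and uses $O(d)$ time per unit.

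Third, the ridge guarantee persists, with a penalty of order $\Gamma\sqrt n$ up to logarithms and a leading constant arbitrarily close to one. When the penalty is $o(n)$, we also obtain asymptotically valid confidence intervals. The estimand is the average effect of the units' own treatments, over the units that actually arrive.

Fourth, we locate the point at which balancing stops working. Up to logarithmic factors in $W$, a design can be guaranteed to remove the linear part of the outcome from the leading term of the error exactly when $W$ is below $\sqrt n$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:method} gives the design and the results. The proofs are in the appendix.

\section{Related Work}
\label{sec:related}

The link between discrepancy and ridge regression is due to \citet{harshaw}, whose design is offline. The online design of \citet{arbour} builds on the self-balancing walk \citep{als,dm}. Our algorithm is that walk with delayed updates and a much weaker restoring force; the contribution lies in its analysis and in the lower bound. For oblivious arrivals, \citet{krr} proved that the optimal prefix discrepancy is $\Theta(\sqrt{\log n})$, and \citet{adenali} attained it in linear time. These analyses fix the covariate sequence in advance and give no bound under feedback.

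The $\sqrt n$ bound for adaptive arrivals is classical in balancing games \citep{spencer}: the adversary presents a vector orthogonal to the current sum. \citet{hrs} avoid it by requiring each adaptive arrival to have a smooth conditional distribution. We restrict the adversary's memory and allow arbitrary vectors. Our restriction differs from the bounded look-back window used in online learning \citep{adt}, because a state can hold a bit indefinitely.

That balance makes assignments predictable has been known since \citet{bh} and \citet{efron}. \citet{tomo} give tight bounds on the accidental bias caused by interim balance. Markov models of interference are studied by \citet{gjr} and \citet{farias}, who estimate the long-run effect of changing the policy for everyone. Our estimand is a direct effect along the realized path, in the spirit of \citet{bs}.

Finally, a finite-state environment is a read-once branching program whose input is the assignment sequence. How well such programs detect a biased coin is known as the coin problem. Our sensitivity bound for fixed $W$ adapts the restriction argument of \citet{bv}, \citet{steinberger} and \citet{svw}. The exponent $1/3$ in our bound for large $W$ is the threshold found by \citet{bgz}. We need versions of both bounds with relative error and state-dependent biases, and we prove them in full.

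\section{Background and Problem Setting}
\label{sec:problem}

There are $n\ge4$ time slots, and slot $t$ receives an assignment $z_t\in\{-1,1\}$. Unmarked norms are Euclidean. The letter $C$ denotes positive absolute constants that may change from line to line. For $W\ge2$ we put
\[
\ell=\log(nW),\qquad \delta=(nW)^{-10}.
\]

\begin{assumption}[Finite-state environment]
There is a hidden state $S_t\in[W]$, with $S_1$ fixed. In state $s$, unit $t$ has covariates $x_t(s)\in\R^d$ with $\|x_t(s)\|\le1$, and potential outcomes $y_t(s,\pm1)\in[-1,1]$. Given the past and $z_t$, the law of $S_{t+1}$ depends only on $(t,S_t,z_t)$.
\end{assumption}

We omit the argument $s$ when it equals $S_t$. A unit that does not show up is an \emph{empty slot}, with zero covariates and outcomes. A design chooses $z_t$ using $x_1,\dots,x_t$, its earlier assignments and private randomness. It is not told the state. As in \citet{arbour}, the outcomes $Y_t=y_t(z_t)$ are revealed only at the end.

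Randomness that does not respond to treatment costs no states. It is represented by drawing the whole environment at random, and our upper bounds apply conditionally on the draw. Thus stochastic and oblivious arrivals need only one state.

The imbalance is $w_t=\sum_{i\le t}z_ix_i$. The estimand and its unadjusted estimator are
\[
\tau=\frac1n\sum_t\bigl(y_t(1)-y_t(-1)\bigr),\qquad \hat\tau=\frac2n\sum_tz_tY_t .
\]
Under feedback $\tau$ is random, and it does not include the effect of a treatment on later units. With $\mu_t=(y_t(1)+y_t(-1))/2$,
\begin{equation}\label{eq:error}
\hat\tau-\tau=\frac2n\sum_tz_t\mu_t .
\end{equation}
This error need not have mean zero. Our bounds on its mean square include the bias.

\subsection{Feedback in sequential design}

A \emph{policy} is an array $a=(a_t(s))$ with $\|a\|_\infty\le1/2$. Under policy $a$, the conditional mean of $z_t$ given the past is $a_t(S_t)$. The policy $a=0$ tosses fair coins. Let $p_a(t,s;t',s')$ be the probability under $a$ of moving from state $s$ at time $t$ to state $s'$ at time $t'\ge t$. It is a polynomial in $a$.

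\begin{definition}[Sensitivity]
An environment has sensitivity at most $\Gamma\ge1$ if, for all policies $a$ and all $t,s,t',s'$,
\[
\|\nabla_a\,p_a(t,s;t',s')\|_1\le\Gamma\,\bigl(p_a(t,s;t',s')+\delta\bigr).
\]
\end{definition}

The number of states alone limits the sensitivity.

\begin{proposition}\label{prop:sens}
Every $W$-state environment has sensitivity at most
\[
\min\bigl\{\,2(20\ell)^{W-1},\ 20\,(nW\ell^2)^{1/3}\bigr\}.
\]
\end{proposition}

\section{Online Assignment of Treatments}
\label{sec:method}

Algorithm~\ref{alg} leans against a copy of the imbalance that is refreshed once every $L$ slots. It uses $O(d)$ time per unit and $O(d)$ memory.

\begin{algorithm}[h]
\caption{Batched balancing walk}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} batch length $L$, penalty $c$
\STATE $w_0\gets0$, $\bar w\gets0$
\FOR{$t$ from $1$ to $n$}
\STATE $z_t\gets1$ with probability $(1-x_t^\top\bar w/c)/2$, truncated to $[0,1]$; otherwise $z_t\gets-1$
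\STATE $w_t\gets w_{t-1}+z_tx_t$
\STATE {\bfseries if} $L$ divides $t$ {\bfseries then} $\bar w\gets w_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main]\label{thm:main}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and run Algorithm~\ref{alg} with
\[
L=\lceil2\Gamma\sqrt{n\ell}\,\rceil,\qquad c=L\ell/\varepsilon^2
\]
in a $W$-state environment of sensitivity at most $\Gamma$, in any dimension.
\begin{enumerate}
\item With $\Lambda=\min_{\gamma\in\R^d}\bigl\{\E\sum_t(\mu_t-x_t^\top\gamma)^2+c\|\gamma\|^2\bigr\}$,
\[
\E(\hat\tau-\tau)^2\le\frac4{n^2}\bigl[(1+C\varepsilon)\Lambda+C\varepsilon c\bigr].
\]
\item For each $t\le n$ and each unit vector $u$, $\ \Pr\bigl(|u^\top w_t|>C\sqrt{c\ell}\bigr)\le C(nW)^{-9}$.
\end{enumerate}
\end{theorem}

The size of $c$ can be understood as follows, ignoring logarithms. Each assignment has bias about $c^{-1/2}$. The law of the state at the end of a batch is then within relative entropy $\Gamma^2/c$ of its law under fair coins. There are about $n/c$ batches. When $c\gg\Gamma\sqrt n$, the whole sequence of end states is therefore almost distributed as if it had been drawn in advance. Conditionally on that sequence, the error is close to a martingale whose variance is the loss of gradient descent run backward through the batches.

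\subsection{Balance}

Let $V(n,W,\Gamma)$ be the infimum over designs of the supremum of $\E(u^\top w_n)^2$. The supremum is over dimensions, unit vectors $u$, and $W$-state environments of sensitivity at most $\Gamma$. We write $V(n,W)$ when the sensitivity is unrestricted.

\begin{theorem}[Minimax imbalance]\label{thm:lower}
For all $W\ge2$ and $\Gamma\ge2$,
\[
\frac1C\min\Bigl\{n,\ W\sqrt n,\ \Gamma\sqrt{n/\ell}\Bigr\}\le V(n,W,\Gamma)\le C\min\bigl\{n,\ \Gamma\sqrt n\,\ell^{3/2}\bigr\}.
\]
The lower bound holds already in dimension three.
\end{theorem}

The two sides differ by $O(\ell^2)$ whenever $W\ge\min\{\Gamma,\sqrt n\}$. Proposition~\ref{prop:sens} removes the reference to sensitivity.

\begin{corollary}\label{cor:balance}
For all $W\ge2$,
\[
\frac1C\min\{n,W\sqrt n\}\le V(n,W)\le C\min\bigl\{\sqrt n\,(20\ell)^{W+1/2},\ n^{5/6}W^{1/3}\ell^{13/6}\bigr\}.
\]
For fixed $W$, Algorithm~\ref{alg} achieves $\max_t\|w_t\|_\infty\le n^{1/4}(\log n)^{O(W)}$ with probability $1-Cn^{-6}$, in any dimension. A bound on $\max_t\|w_t\|_\infty$ that some design meets with probability $1-n^{-2}$ in all two-state environments must be $\Omega(n^{1/4})$.
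\end{corollary}

\subsection{Error bounds}

If both potential outcomes equal $x_t^\top u$, then $\hat\tau-\tau=2u^\top w_n/n$ and the regression residual is zero. Theorem~\ref{thm:lower} is therefore also a lower bound on the penalty in any ridge guarantee for $\hat\tau$. This gives the following threshold.

\begin{corollary}[Memory threshold]\label{cor:threshold}
Fix $R\ge1$. If $W=o(\sqrt n/\log^{13/2}n)$, Algorithm~\ref{alg} can be tuned so that, uniformly over dimensions and $W$-state environments,
\[
n\,\E(\hat\tau-\tau)^2\le4\min_{\|\gamma\|\le R}\frac1n\,\E\sum_t(\mu_t-x_t^\top\gamma)^2+o(1).
\]
If $W\ge\sqrt n$, then for every design there is a $W$-state environment in which the minimum is zero and $n\,\E(\hat\tau-\tau)^2\ge1/C$.
\end{corollary}

The gain in precision can be used for inference without any model of the feedback. Fix $R<\infty$ and define
\[
\hat s^2=\min_{\|\gamma\|\le R,\ |\alpha|\le1}\frac1n\sum_t(Y_t-\alpha z_t-x_t^\top\gamma)^2 .
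\]

\begin{proposition}[Confidence intervals]\label{prop:ci}
Consider any sequence of experiments as in Theorem~\ref{thm:main} with $n\to\infty$, $\varepsilon\to0$ and $c/n\to0$. For fixed $q,s_0>0$ and a standard normal $Z$,
\[
\liminf_n\ \Pr\Bigl(|\hat\tau-\tau|\le\frac{2q\max\{\hat s,s_0\}}{\sqrt n}\Bigr)\ge\Pr(|Z|\le q).
\]
\end{proposition}

\section{Conclusion}

One bit of feedback raises the best achievable imbalance from polylogarithmic to $n^{1/4}$, and any fixed number of further states costs only logarithmic factors. Since $n^{1/4}$ is far below $\sqrt n$, the first-order statistical benefit of balancing is retained. It is lost, in the worst case, only at about $\sqrt n$ states.

Some questions remain. For $W=n^\alpha$ with $0<\alpha<1/2$, we place the exponent of $V(n,W)$ between $1/2+\alpha$ and $5/6+\alpha/3$ without determining it. We have not treated unequal allocation or more than two treatments. The constants and logarithms are not optimized, so the parameters in Theorem~\ref{thm:main} are not practical tuning advice.

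\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $T=\sum_tz_t\mu_t$. If $L\ge n$, the algorithm tosses fair coins. Then $\E T^2\le n\le\varepsilon c$, and part 2 is Azuma's inequality. So assume $L<n$. Let $I_1,\dots,I_B$ be the batches, where $B\le2n/L$. Let $w^j$ be the imbalance after batch $j$, with $w^0=0$.

\paragraph{An auxiliary experiment.}
Modify every transition so that, with probability $W\delta$, the next state is reset to a uniform one. All transition probabilities with $t'>t$ are now at least $\delta$. Conditioning on the last reset shows that each is a mixture of original transition probabilities, with weights that do not depend on $a$. Hence $\|\nabla p_a\|_1\le2\Gamma p_a$. From now on we work in this environment and write $\Gamma$ for twice its original value, so that
\begin{equation}\label{eq:sens}
\|\nabla_ap_a\|_1\le\Gamma p_a,\qquad L\ge\Gamma\sqrt{n\ell}.
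\end{equation}

Let $K\ge1$ be an absolute constant to be chosen, and let $\varepsilon_0=1/(24K)$. The constants $C$ in this proof do not depend on $K$. Put $\eta=K\varepsilon$, $\beta=\eta/\sqrt L$ and $\kappa=\beta\Gamma$. Since $\ell\ge2$,
\begin{equation}\label{eq:par}
B\Gamma^2\le\frac{2L}{\ell}\le L,\qquad B\kappa^2\le\frac{2\eta^2}\ell\le\eta^2,\qquad L\le\varepsilon^2c,\qquad c\beta=K\sqrt{c\ell}.
\end{equation}
Let $J_j$ be the indicator that $|x_t(s)^\top w^{i-1}|\le c\beta$ for all $i\le j$, $t\in I_i$ and $s\in[W]$. The auxiliary experiment runs batch $j$ with the policy
\[
a_t(s)=-J_j\,x_t(s)^\top w^{j-1}/c,\qquad t\in I_j .
\]
This policy is known at the start of the batch and satisfies $\|a\|_\infty\le\beta$. Call the resulting law $P$. The real and auxiliary experiments can be coupled until the first reset or the first $j$ with $J_j=0$. Their total variation distance is thus at most
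\begin{equation}\label{eq:tv}
nW\delta+P(J_B=0).
\end{equation}

\paragraph{Bridges.}
Fix an interval $I=\{t_0,\dots,t_1-1\}$, states $s_0,s_1$, and a policy with $\|a\|_\infty\le\beta$. The \emph{$a$-bridge} is the process run with policy $a$ from $S_{t_0}=s_0$ and conditioned on $S_{t_1}=s_1$. It is Markov. Write $\E^a$ for its expectation and $\pi^a_t$ for its law of $S_t$. Let $a_t(s)+e_t(s)$ be the mean of $z_t$ given $S_t=s$ and $S_{t_1}=s_1$. Put $p(a)=p_a(t_0,s_0;t_1,s_1)$. In the next two lemmas, sums are over $t\in I$, and the $g_t$ are functions of the state with $|g_t|\le G$.

\begin{lemma}\label{lem:bridge}
\begin{enumerate}
\item[(i)] $e^{-\kappa}\le p(a)/p(0)\le e^\kappa$ and $e^{-3\kappa}\pi_t^0\le\pi_t^a\le e^{3\kappa}\pi_t^0$.
\item[(ii)] $\E^a(\sum|e_t|)^k\le k!\,\Gamma^k$ for every integer $k\ge1$.
\item[(iii)] $\bigl|\E^a\sum e_tg_t-\E^0\sum z_tg_t\bigr|\le4\beta\Gamma^2G$.
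\end{enumerate}
\end{lemma}

\begin{proof}
For (i), integrate \eqref{eq:sens} along the segment from $0$ to $a$, and use
$\pi^a_t(s)=p_a(t_0,s_0;t,s)\,p_a(t,s;t_1,s_1)/p(a)$.

Differentiating the probability of a path gives
\begin{equation}\label{eq:score}
\frac{\partial\log p(a)}{\partial a_t(s)}=\E^a\Bigl[1\{S_t=s\}\frac{z_t}{1+a_tz_t}\Bigr]=\frac{\pi_t^a(s)\,e_t(s)}{1-a_t(s)^2}.
\end{equation}
So $\E^a\sum|e_t|\le\Gamma$, and the same holds for the bridge started at any later time and state. Bound the $k$th power by $k!$ times the sum over nondecreasing $k$-tuples of times, and sum out the times from last to first. This proves (ii).

For (iii), write $\partial p/\partial a_r(s)=p_a(t_0,s_0;r,s)D_r(s)$. Here $D_r(s)$ is half the difference between the probabilities of ending in $s_1$ after $z_r=1$ and after $z_r=-1$. The first factor involves the policy only before time $r$, and the second only after time $r$. By \eqref{eq:sens} and the symmetry of the Hessian, the absolute values of the second derivatives of $p$ sum to at most
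\[
2\Gamma\sum_{r,s}p_a(t_0,s_0;r,s)|D_r(s)|\le2\Gamma^2p(a).
\]
The corresponding sum for $\log p$ is at most $3\Gamma^2$. Hence $\|\nabla\log p(a)-\nabla\log p(0)\|_1\le3\beta\Gamma^2$. By \eqref{eq:score}, the left side of (iii) is at most $(3\beta\Gamma^2+\beta^2\Gamma)G$.
\end{proof}

\begin{lemma}[One batch]\label{lem:batch}
Suppose $|I|\le L$. Put $v=\sum\pi^0_t(g_t^2)$, $m=\E^0\sum z_tg_t$ and $N=\sum(z_t-a_t-e_t)g_t$. Under the $a$-bridge,
\[
\sum\bigl[z_tg_t-\pi_t^0(a_tg_t)\bigr]=N+U+m+b,
\]
where $N$ and $U$ have mean zero and
\[
|b|\le C\kappa\eta\sqrt v+4\beta\Gamma^2G,\qquad \E^aN^2\le e^{3\kappa}v,\qquad \E^aU^2\le C(\eta^2v+\Gamma^2G^2).
\]
If $|\lambda|G\sqrt L\le1/12$, then $\E^ae^{\lambda(N+U)}\le\exp\bigl(C\lambda^2(v+\Gamma^2G^2)\bigr)$.
\end{lemma}

\begin{proof}
Let $U'$ and $U''$ be the centered versions of $\sum a_tg_t$ and $\sum e_tg_t$, and let $U=U'+U''$. The identity holds with
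\[
b=\sum(\pi_t^a-\pi_t^0)(a_tg_t)+\Bigl(\E^a\sum e_tg_t-m\Bigr).
\]
Since $\beta\sum\pi^0_t|g_t|\le\eta\sqrt v$, Lemma~\ref{lem:bridge}(i) and (iii) bound $b$.

Put $H=\sum g_t^2$, so that $H\le LG^2$ and $\E^aH\le e^{3\kappa}v$. The terms of $N$ are martingale differences with conditional variances at most $g_t^2$. Also $|\sum a_tg_t|\le\eta\sqrt H$, and $\E^a|U''|^k\le k!(2\Gamma G)^k$ by Lemma~\ref{lem:bridge}(ii). This gives the second moment bounds.

Now let $|\lambda|G\sqrt L\le1/4$. Hoeffding's lemma gives $\E^ae^{2\lambda N-2\lambda^2H}\le1$. By Cauchy--Schwarz and $2\lambda^2H\le1$,
\[
\E^ae^{\lambda N}\le(\E^ae^{2\lambda^2H})^{1/2}\le e^{C\lambda^2v}.
\]
Since $|\lambda U'|\le1$, we have $\E^ae^{\lambda U'}\le e^{C\lambda^2v}$. Since $\Gamma\le\sqrt L$, summing the moment series gives $\E^ae^{\lambda U''}\le1+8\lambda^2\Gamma^2G^2$. H\"older's inequality combines the three bounds.
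\end{proof}

\paragraph{Drawing the end states in advance.}
Let $\sigma_0=S_1$, and let $\sigma_j$ be the state just after batch $j$. Define a law $Q$ in two stages. First draw $\sigma=(\sigma_0,\dots,\sigma_B)$ from its Markov law under fair coins. Then fill in the batches in order. Batch $j$ is the $a$-bridge from $\sigma_{j-1}$ to $\sigma_j$, where $a$ is the auxiliary policy computed from the earlier batches.

\begin{lemma}\label{lem:change}
If $0\le F\le M$, then $\E_PF\le e^{7\eta}\E_QF+\delta M$. The same holds with $P$ and $Q$ exchanged.
\end{lemma}

\begin{proof}
Given the earlier batches, the two laws of batch $j$ differ only in the distribution of $\sigma_j$. Thus $\log(dP/dQ)=\sum_j\zeta_j$, where $\zeta_j=\log(p(a)/p(0))$ is computed for batch $j$. We have $|\zeta_j|\le\kappa$. Under $P$, the conditional mean of $e^{-\zeta_j}$ is one. Since $\zeta+e^{-\zeta}-1\le\zeta^2$ for $|\zeta|\le1$, the conditional mean of $\zeta_j$ is at most $\kappa^2$. By the Azuma--Hoeffding inequality and \eqref{eq:par},
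\[
\sum_j\zeta_j\le B\kappa^2+\sqrt{20\ell B\kappa^2}\le7\eta
\]
outside an event of $P$-probability $\delta$. This proves the first claim, and the argument is symmetric.
\end{proof}

\paragraph{A backward regression.}
For $t\in I_j$, let $\pi_t$ be the law of $S_t$ under the $0$-bridge from $\sigma_{j-1}$ to $\sigma_j$. Fix $k\le B$, a nonrandom vector $\theta_k$, and nonrandom functions $f_t$ of the state with $|f_t|\le1$. For $j=k,\dots,1$ define
\[
g_t(s)=f_t(s)-x_t(s)^\top\theta_j\quad(t\in I_j),\qquad
\theta_{j-1}=\theta_j+\frac1c\sum_{t\in I_j}\pi_t(x_tg_t).
\]
Note that $\theta_j$ depends only on $\sigma_j,\dots,\sigma_k$. Put
\[
v_j=\sum_{t\in I_j}\pi_t(g_t^2),\qquad v=\sum_{j\le k}v_j,\qquad G=1+\max_{0\le j\le k}\|\theta_j\|.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:step}
\|\theta_{j-1}-\theta_j\|\le\sqrt{Lv_j}/c.
\end{equation}
Unrestricted sums over $t$ now range over the first $k$ batches. The next lemma is the usual loss bound for gradient descent \citep{clw}.

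\begin{lemma}\label{lem:gd}
For $\gamma\in\R^d$, let $r_t=f_t-x_t^\top\gamma$ and $\Lambda_\sigma=\sum_t\pi_t(r_t^2)+c\|\theta_k-\gamma\|^2$. Then $(1-\varepsilon^2)v\le\Lambda_\sigma$, and $c\|\theta_j-\gamma\|^2\le\Lambda_\sigma$ for all $j$.
\end{lemma}

\begin{proof}
For $t\in I_j$ we have $x_t^\top(\theta_j-\gamma)=r_t-g_t$, and $2g_t(r_t-g_t)\le r_t^2-g_t^2$. Expanding the square and using \eqref{eq:step},
\[
c\|\theta_{j-1}-\gamma\|^2-c\|\theta_j-\gamma\|^2\le\sum_{t\in I_j}\pi_t(r_t^2)-(1-L/c)v_j .
\]
Sum downward from $j=k$.
\end{proof}

Under $Q$, condition on $\sigma$ and the earlier batches, and apply Lemma~\ref{lem:batch} to batch $j$. Call the resulting terms $N_j,U_j,m_j,b_j$. Given $\sigma$, both $(N_j)$ and $(U_j)$ are martingale difference sequences.

\begin{lemma}\label{lem:rep}
On the event $J_k=1$,
\begin{equation}\label{eq:rep}
\sum_tz_tf_t-\theta_k^\top w^k=\sum_{j\le k}(N_j+U_j+M_j)+\mathcal E .
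\end{equation}
Here $|\mathcal E|\le C(\eta\sqrt v+\sqrt L\,G)$ and $|M_j|\le C\Gamma G$. Under $Q$, the sequence $M_k,\dots,M_1$ is a martingale difference sequence for the filtration that reveals $\sigma$ backward.
\end{lemma}

\begin{proof}
When $J_k=1$, we have $(\theta_{j-1}-\theta_j)^\top w^{j-1}=-\sum_{t\in I_j}\pi_t(a_tg_t)$ for $j\le k$. By summation by parts, the left side of \eqref{eq:rep} equals
\[
\sum_j\Bigl[\sum_{t\in I_j}z_tg_t+(\theta_{j-1}-\theta_j)^\top w^{j-1}\Bigr]=\sum_j(N_j+U_j+m_j+b_j).
\]
By \eqref{eq:par}, $\sum_j|b_j|\le C\kappa\eta\sqrt{Bv}+4B\beta\Gamma^2G\le C(\eta\sqrt v+\sqrt LG)$.

It remains to treat $\sum_jm_j$. Put $\varphi_t=(f_t,x_t)$ and $\vartheta_j=(1,-\theta_j)$. With expectations taken under fair coins, define
\[
Z_j=\E\Bigl[\sum_{t\in I_j}z_t\varphi_t\Bigm|\sigma_{j-1},\sigma_j\Bigr],\qquad
A_j=\E\Bigl[\sum_{t\in I_1\cup\dots\cup I_j}z_t\varphi_t\Bigm|\sigma_j\Bigr],\qquad A_0=0 .
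\]
Then $m_j=Z_j^\top\vartheta_j$. Lemma~\ref{lem:bridge}(ii) with $a=0$ gives $\|Z_j\|,\|A_j\|\le\sqrt2\,\Gamma$. By the Markov property,
\[
\E_Q[Z_j+A_{j-1}-A_j\mid\sigma_j,\dots,\sigma_B]=0 .
\]
The vector $\vartheta_j$ is a function of the conditioning variables. So $M_j=(Z_j+A_{j-1}-A_j)^\top\vartheta_j$ has the stated properties. Finally,
\[
\sum_j(m_j-M_j)=A_k^\top\vartheta_k+\sum_jA_{j-1}^\top(\vartheta_{j-1}-\vartheta_j).
\]
By \eqref{eq:step} and \eqref{eq:par}, this has absolute value at most
$C\Gamma G+C\Gamma\sqrt{BLv}/c\le C(\sqrt LG+\varepsilon^2\sqrt v)$.
\end{proof}

\begin{proof}[Proof of part 2]
Take $f=0$ and $\theta_k=-u$, where $\|u\|\le1$. Lemma~\ref{lem:gd} with $\gamma=0$ gives $v\le2c$ and $G\le2$. Let $\lambda=\pm\sqrt{\ell/c}=\pm\varepsilon/\sqrt L$, which is allowed in Lemma~\ref{lem:batch}. Conditioning on $\sigma$ and multiplying over batches,
\[
\E_Q\exp\Bigl(\lambda\sum_j(N_j+U_j)\Bigr)\le\exp\bigl(C\lambda^2(c+B\Gamma^2)\bigr)\le e^{C\ell}.
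\]
Apply Markov's inequality to this bound and Azuma's inequality to $\sum_jM_j$. By \eqref{eq:rep},
\[
Q\bigl(J_k=1,\ |u^\top w^k|>C_1\sqrt{c\ell}\bigr)\le4\delta
\]
for an absolute constant $C_1\ge1$ that does not depend on $K$. Choose $K=C_1$. By Lemma~\ref{lem:change} and \eqref{eq:par},
\begin{equation}\label{eq:tail}
P\bigl(J_k=1,\ |u^\top w^k|>c\beta\bigr)\le C\delta .
\end{equation}
We have $J_1=1$. If $J_k=1$ and $J_{k+1}=0$, the event in \eqref{eq:tail} occurs for some $u=x_t(s)$ with $t\in I_{k+1}$. Hence $P(J_B=0)\le CnW\delta$, and \eqref{eq:tv} is at most $C(nW)^{-9}$. Taking $k=B$ in \eqref{eq:tail} now proves part 2 for $t=n$. For smaller $t$, replace all later covariates by zero, which does not change the sensitivity.
\end{proof}

\begin{proof}[Proof of part 1]
Take $k=B$, $f=\mu$ and $\theta_B=0$, and let $\gamma$ attain $\Lambda$. Lemma~\ref{lem:gd} gives $v\le(1+2\varepsilon^2)\Lambda_\sigma$ and $G\le1+2\sqrt{\Lambda_\sigma/c}$. In particular,
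\begin{equation}\label{eq:G}
LG^2\le C\varepsilon^2(\Lambda_\sigma+c).
\end{equation}
Put $\bar\Lambda=\E_Q\Lambda_\sigma$. Orthogonality of martingale differences, \eqref{eq:par} and \eqref{eq:G} give
\begin{equation}\label{eq:l2}
\E_Q\Bigl(\sum_jN_j\Bigr)^2\le(1+C\eta)\bar\Lambda,\qquad
\E_Q\Bigl(\sum_j(U_j+M_j)+\mathcal E\Bigr)^2\le C\eta^2(\bar\Lambda+c).
\end{equation}
Using \eqref{eq:rep} and $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$,
\[
\E_Q[J_BT^2]\le(1+C\eta)\bar\Lambda+C\eta c .
\]
By Lemma~\ref{lem:bridge}(i), $\bar\Lambda\le e^{3\kappa}\E_Q\sum_tr_t^2+c\|\gamma\|^2$. We have $T^2\le n^2$, and $\sum_tr_t^2\le4n^2$ because $c\|\gamma\|^2\le\Lambda\le n$. Lemma~\ref{lem:change} and the bound on \eqref{eq:tv} therefore transfer both expectations to the real experiment, at the cost of a factor $1+C\eta$ and an additive $C$. Since $\eta c\ge1$, we obtain $\E T^2\le(1+C\eta)\Lambda+C\eta c$. Now use \eqref{eq:error} and $\eta=K\varepsilon$.
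\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fair coins give $V(n,W,\Gamma)\le n$. The other upper bound is Theorem~\ref{thm:main} with $\varepsilon=\varepsilon_0$, outcomes $x_t^\top u$, and $\gamma=u$.

For the lower bound, the idea is that a design with small imbalance must later cancel some assignment. If the later units show up only when that assignment has a chosen sign, the cancellation is one-sided and moves the mean imbalance. We arrange for these moves to accumulate. Put $H=\min\{\sqrt n,W,\Gamma/(14\sqrt\ell)\}$.

\paragraph{Blocks.}
A \emph{block} is a run of $h$ slots with covariates in a given plane. Its signed sum $D$ has length exactly $\rho$ whatever the assignments are. We construct blocks with
\[
\rho\ge H/32,\qquad h\le9\rho^2,\qquad h\le n .
\]
If $H<16$, a block is a single unit vector, and $h=\rho=1$.

Otherwise let $M\ge8$ be the largest power of two not exceeding $H/2$. Start with a fixed unit vector, from which angles are measured. Suppose the partial sum of the block has length $\varrho$. Take the largest $\alpha\in\{2\pi/8,2\pi/16,\dots,2\pi/M\}$ with $\varrho\tan\alpha\le1$, and present a vector of length $\varrho\tan\alpha$ perpendicular to the partial sum. Stop when there is no such $\alpha$.

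The successive lengths do not depend on the assignments, and each step turns the sum by $\pm\alpha$. Its angle is thus a multiple of $2\pi/M$ and can be stored in $M$ states. Each vector has length at least $1/3$, since $\varrho\ge1$ and $\tan2\alpha\le3\tan\alpha$ for $\alpha\le\pi/8$. Hence $h\le9\rho^2$. The stopping rule gives
\[
\rho>\cot(2\pi/M)\ge M/8\ge H/32,\qquad \rho^2\le\cot^2(2\pi/M)+1\le M^2/16 .
\]
In particular $h\le M^2\le n$.

\paragraph{Rounds.}
A \emph{round} consists of $k$ blocks in one plane of $\R^3$, with sums $D_1,\dots,D_k$, together with an index $r\le k$ and a function $\psi$ with values in $[0,1]$. After block $r$, the remaining blocks show up with probability $\psi(D_r)$. Otherwise their slots are empty. Let $\mathcal C$ be the class of environments that consist of a sequence of rounds followed by empty slots.

One extra state records that the rest of the round is empty. So $M+1\le W$ states suffice, or two states when $h=1$. State labels that cannot occur at a given time are treated as copies of one that can.

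These environments have sensitivity at most $\Gamma$. When $h=1$, a transition probability has the form $p=\frac{1+a}2p_++\frac{1-a}2p_-$ for one entry $a$ of the policy, and its derivative is at most $2p$ in absolute value. In general, a transition probability $p$ depends on the policy only during the block containing the final time and during block $r$ of the same round. Differentiating path probabilities gives $\|\nabla p\|_1=\E[1_A\,\Xi]$. Here $A$ is the event of probability $p$, and $\Xi$ is a sum of at most $2h$ martingale differences $\pm z_t/(1+a_tz_t)$, with signs determined by $(t,S_t)$. Each is bounded by $2$. By Azuma's inequality,
\[
\|\nabla p\|_1\le14\sqrt{h\ell}\,p+4he^{-12\ell}\le\Gamma(p+\delta).
\]

\paragraph{Moving the mean.}
Fix a design, and let $V=\sup_{\mathcal C}\E\|w_n\|^2\ge\rho^2$. Any sequence of rounds can be followed by empty slots, so $\E\|w_t\|^2\le V$ at the end of every round. Put $k=\lceil8V/\rho^2\rceil$, so that $kh\le81V$.

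Suppose some rounds have been chosen, the mean imbalance after them is $m$, and at least $kh$ slots remain. Choose a plane orthogonal to $m$. Consider first a trial round in this plane in which all $k$ blocks show up. Put $F_r=\sum_{i>r}D_i$. Then
\[
k\rho^2+2\sum_r\E[D_r^\top F_r]=\E\Bigl\|\sum_iD_i\Bigr\|^2\le4V\le k\rho^2/2 .
\]
So $\E[D_r^\top F_r]\le-\rho^2/4$ for some $r$. One vector $e$ of an orthonormal basis of the plane then satisfies
\[
\bigl|\E[(e^\top D_r)(e^\top F_r)]\bigr|\ge\rho^2/8 .
\]
Now consider the two rounds with this index $r$ and with $\psi_\pm(D)=(1\pm e^\top D/\rho)/2$. As long as units keep showing up, the design sees exactly what it sees in the trial round. The mean increments of the imbalance are therefore
\[
d_\pm=\E\Bigl[\sum_{i\le r}D_i+\psi_\pm(D_r)F_r\Bigr],
\]
with the expectation taken in the trial round. Hence $|e^\top(d_+-d_-)|\ge\rho/8$, and one of $d_\pm$ has norm at least $\rho/16$. Append the corresponding round. Its mean increment is orthogonal to $m$, so $\|m\|^2$ grows by at least $\rho^2/256$.

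Either $V>n/81$, or this step can be repeated at least $n/(162V)$ times. In the second case
\[
V\ge\|\E w_n\|^2\ge\frac{\rho^2}{256}\cdot\frac n{162V},
\]
so $V\ge\rho\sqrt n/204$. In both cases $V\ge H\sqrt n/C$. In any environment in $\mathcal C$, one of the three coordinates carries at least a third of $\E\|w_n\|^2$. This proves the lower bound. \qed

\subsection{Other Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
Fix a policy $a$ and a transition probability. For small $b$, the policy $a+b$ can be realized as follows. At each time an independent fair switch decides whether $z_t$ has mean $2a_t(S_t)$ or mean $2b_t(S_t)$. Condition on the switches, and on independent uniform variables that drive the transitions and the assignments of the first kind.

At $b=0$, what remains is a deterministic program. It reads at most $n$ fair signs, starts in a fixed state, has at most $W$ states before each sign, and outputs some $f\in\{0,1\}$. Index its steps by $i$. Let $D_i(s)$ be half the difference between the expected outputs after reading $+1$ and after reading $-1$ in state $s$. Define
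\[
\mathcal I(f)=\sum_{i,s}\Pr(S_i=s)\,|D_i(s)| .
\]
Differentiating in $b$ shows that $\|\nabla p_a\|_1$ is at most twice the average of $\mathcal I(f)$ over the conditioning. The average of $\E f$ is $p_a$. It therefore suffices to prove
\[
\mathcal I(f)\le\min\{(20\ell)^{W-1},\,10(nW\ell^2)^{1/3}\}\,(\E f+\delta).
\]

\emph{First bound.} Fix an integer $k\ge2$. We show by induction on $W$ that
\[
\mathcal I(f)\le k^{W-1}(\E f+Wn^22^{1-k}).
\]
For $W=1$ only the last sign matters, and $\mathcal I(f)\le\E f$.

For $W\ge2$, exchange the two outgoing edges wherever $D_i(s)<0$. This preserves $\E f$ and $\mathcal I(f)$, and now $\mathcal I(f)=\sum_i\E[fz_i]$. Call step $i$ active if $D_i$ is not identically zero. At an active step other than the last step, one of the two transition maps $[W]\to[W]$ is not onto. Otherwise both would be bijections, and $\sum_sD_i(s)$ would vanish.

Split the active steps into $k$ classes according to their rank modulo $k$. Fix a class and condition on all signs outside it. Between consecutive members of the class lie $k-1$ active steps. Except with probability $n2^{1-k}$, each such gap uses a map that is not onto. In that case the remaining program has at most $W-1$ states before each sign. By induction, the class contributes at most
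\[
k^{W-2}\bigl(\E f+(W-1)n^22^{1-k}\bigr)+n^22^{1-k}
\]
to $\sum_i\E[fz_i]$. Summing over the classes completes the induction. Now take $k=\lceil1+\log_2(Wn^2/\delta)\rceil\le20\ell$.

\emph{Second bound.} Put $h_i(s)=\E[f\mid S_i=s]+\delta$ and $d_i=D_i/h_i$. The martingale $X_i=h_i(S_i)$ ends at $f+\delta$ and satisfies $X_{i+1}=X_i(1+z_id_i)$. Tilt the law of the signs by the density $(f+\delta)/(\E f+\delta)$. The tilted process is Markov, and $z_i$ has conditional mean $d_i(S_i)$. If $\nu_i$ is the tilted law of $S_i$, then
\[
\mathcal I(f)=(\E f+\delta)\sum_{i,s}\nu_i(s)|d_i(s)| .
\]
The process $\log X_i$ stays in an interval of length at most $\log(2/\delta)\le11\ell$. Under the tilted law, with $d=|d_i(S_i)|$, its conditional expected increment is
\[
\tfrac{1+d}2\log(1+d)+\tfrac{1-d}2\log(1-d)\ge d^2/2 .
\]
Hence $\sum_{i,s}\nu_id_i^2\le22\ell$.

Next run two independent tilted copies. The maximum of their values of $\log X_i$ is a submartingale. When the copies are in the same state, the maximum falls only if both fall. Its expected increment is then
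\[
\Bigl(1-\tfrac{(1-d)^2}4\Bigr)\log(1+d)+\tfrac{(1-d)^2}4\log(1-d)\ge\tfrac34d\log2-\tfrac d4\ge\tfrac d4 .
\]
Hence $\sum_{i,s}\nu_i^2|d_i|\le44\ell$. H\"older's inequality gives
\[
\sum_{i,s}\nu_i|d_i|\le\Bigl(\sum_{i,s}\nu_i^2|d_i|\Bigr)^{1/3}\Bigl(\sum_{i,s}\nu_id_i^2\Bigr)^{1/3}(nW)^{1/3}\le10(nW\ell^2)^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balance}]
The bounds on $V(n,W)$ combine Theorem~\ref{thm:lower} and Proposition~\ref{prop:sens}. A coordinate $i$ with $\sum_{t,s}x_t(s)_i^2<1/n$ never has imbalance above one. There are at most $n^2W$ other coordinates. Apply part 2 of Theorem~\ref{thm:main}, with $\varepsilon=\varepsilon_0$, to these coordinates and all times. Conversely, if $\|w_n\|_\infty\le D$ with probability $1-n^{-2}$, then each coordinate has mean square at most $D^2+1$. The three-dimensional lower bound gives $D^2+1\ge\sqrt n/C$.
\end{proof}

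\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
With $\Gamma=20(nW\ell^2)^{1/3}$, we have $\varepsilon^2c\le Cn^{5/6}W^{1/3}\ell^{13/6}=o(n)$. Let $\varepsilon\to0$ slowly enough that $c=o(n)$, and apply Theorem~\ref{thm:main}. For the converse, take an environment and a direction $u$ from the lower bound in Corollary~\ref{cor:balance}, and set both potential outcomes to $x_t^\top u$. The design does not see the outcomes, so its assignments are unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
We use the notation of the proof of Theorem~\ref{thm:main}, with $k=B$, $f=\mu$ and $\theta_B=0$. By \eqref{eq:tv} and Lemma~\ref{lem:change}, it suffices to bound the $Q$-probability that $J_B=1$ and the interval misses $\tau$. Lemma~\ref{lem:gd} and the estimates \eqref{eq:G} and \eqref{eq:l2} hold for any fixed $\gamma$. With $\gamma=0$ they give $v\le2n$ and $LG^2\le C\varepsilon^2n$. They also show that, on $J_B=1$, we have $T=\sum_jN_j+o(\sqrt n)$ in probability.

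We record one more estimate. Condition on $\sigma$, and let $h_t$ be vector-valued functions of the state with $\|h_t\|\le H$. Put $\Sigma=\sum_t\pi_t\|h_t\|$. Then
\begin{equation}\label{eq:lln}
\E_Q\Bigl[\,\Bigl\|\sum_t(h_t-\pi_th_t)\Bigr\|\Bigm|\sigma\Bigr]\le C\kappa\Sigma+C\sqrt{LH\Sigma}.
\end{equation}
Indeed, by Lemma~\ref{lem:bridge}(i) the conditional batch means contribute at most $C\kappa\Sigma$. The centered batch sums are orthogonal, and their second moments total at most $CLH\Sigma$.

Given $\sigma$, the sum $\sum_jN_j$ is a martingale in $t$ with increments at most $2G=o(\sqrt n)$. Its predictable variation is $\sum_t(1-(a_t+e_t)^2)g_t^2$. By \eqref{eq:lln}, $\sum_tg_t^2=v+o(n)$ in mean. By Lemma~\ref{lem:bridge}, the mean of $\sum_t(a_t+e_t)^2g_t^2$ is at most $C(\beta^2v+B\Gamma G^2)=o(n)$. These bounds are uniform in $\sigma$.

A martingale array whose increments tend uniformly to zero, and whose predictable variation tends in probability to a constant, is asymptotically normal with that variance \citep[Corollary 3.1]{hh}. Apply this along sequences of values of $\sigma$ for which $v/n$ converges. We obtain, for each $q'>0$,
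\begin{equation}\label{eq:clt}
\limsup_n\ Q\Bigl(\Bigl|\sum_jN_j\Bigr|>q'\sqrt{\max\{v,ns_0^2\}}\Bigr)\le\Pr(|Z|>q').
\end{equation}

It remains to show that $v\le n\hat s^2+o(n)$ in probability. Recall that $r_t=(1,-\gamma)^\top\varphi_t$. Apply \eqref{eq:lln} to $\varphi_t\varphi_t^\top$ with the Frobenius norm, and use Lemma~\ref{lem:gd}. This gives $v\le\sum_tr_t^2+o(n)$ in probability, uniformly over $\|\gamma\|\le R$. With $\Delta_t=(y_t(1)-y_t(-1))/2$,
\[
(Y_t-\alpha z_t-x_t^\top\gamma)^2\ge r_t^2+2z_t(\Delta_t-\alpha)r_t .
\]
Split $z_t$ into $z_t-a_t-e_t$ and $a_t+e_t$. This shows that $\sum_tz_t\varphi_t$ and $\sum_tz_t\Delta_t\varphi_t$ have expected norm at most $C(\sqrt n+\beta n+B\Gamma)=o(n)$. The cross terms therefore sum to $o(n)$ in probability, uniformly in $\gamma$ and $\alpha$. Hence $v\le n\hat s^2+o(n)$. Letting $q'\uparrow q$ in \eqref{eq:clt} finishes the proof.
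\end{proof}

\end{document}
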